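\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{res}{Lemma}
\newtheorem{cor}{Corollary}

\renewenvironment{proof}[1][Proof]{\noindent{\bf #1:} }{\hfill $\square$ \par\medskip}

\begin{document}
\begin{center}
{\Large \sc Resolution of Thin Walls and Filaments\\[.05in]
by the Delaunay Tessellation Field Estimator}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
A Poisson process is flattened along any number of axes and then bent. We prove
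that the Delaunay tessellation field estimator recovers its intensity, up to a
factor bounded in probability, whenever the thickness is large compared to the
curvature times the {\em square\/} of the interpoint distance. No mass preserving
estimator can pass this threshold. The Voronoi estimator and kernel estimators
with scalar bandwidths, however chosen, already fail below the interpoint
distance itself. We also obtain the limit law and mean of the estimator, sharp
conditions on tails and background points, and a variant that is consistent down
to the optimal threshold.\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
anisotropy, Delaunay tessellation field estimator, filament, intensity function,
mass preservation, minimax lower bound, Poisson point process.

\noindent
{\em 2020 Mathematics Subject Classification:}
60D05, 60G55, 62G07, 62M30.
}
\end{verse}

\section{Preliminaries and notation}
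\label{S:prelim}

Throughout, $d\geq 2$. We write $|\cdot|$ for Lebesgue measure, $\|\cdot\|$ for the
Euclidean or operator norm, $b(x,r)$ for an open ball, and $a_n\ll b_n$ for
$a_n/b_n\to0$. A {\em pattern\/} is a locally finite set $\varphi\subset\R^d$, and
$\#\varphi$ is its cardinality.

We need Delaunay cells for metrics that may be degenerate. Let $Q$ be a non-zero
positive semi-definite quadratic form. A simplex spanned by $d+1$ affinely
independent points of $\varphi$ is a {\em $Q$-cell\/} if the affine function $a$
that equals $Q$ at its vertices satisfies $a<Q$ at all other points of $\varphi$.
The $Q$-cells with vertex $x$ make up the {\em contiguous Voronoi cell\/}
$W_Q(x\mid\varphi)$. For $Q=\|\cdot\|^2$, the set $\{Q\leq a\}$ is the
circumscribed ball, so we recover the ordinary Delaunay cells. In that case the
subscript $Q$ is dropped.

A pattern is in {\em general position\/} for $Q$ if no hyperplane contains $d+1$ of
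its points and no affine function agrees with $Q$ at $d+2$ of them. If such a
pattern is finite and has at least $d+1$ points, its $Q$-cells are the projections
of the lower facets of $\conv\{(x,Q(x)):x\in\varphi\}$, cf.\ \cite{EdelSeid86}.
Hence they triangulate $\conv\varphi$. A point $x$ is a vertex of this
triangulation if $Q(x-y)>0$ for all other $y\in\varphi$, because the tangent plane
to $Q$ at $x$ then passes strictly below the other lifted points. The ordinary
Delaunay cells of a pattern in general position with $\conv\varphi=\R^d$ tessellate
$\R^d$ \cite[Section~10.2]{SchnWeil08}.

Finally, a Poisson process $\Phi$ with intensity function $\lambda$ satisfies the
Mecke formula \cite{LastPenr17}: for non-negative measurable $h$,
\[
\EE\sum_{x\in\Phi}h(x,\Phi)=\int\EE\,h(x,\Phi\cup\{x\})\,\lambda(x)\,dx .
\]

\section{Delaunay tessellation field estimator and thin structures}
\label{S:model}

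The Delaunay tessellation field estimator (DTFE) of Schaap and Van de Weygaert
\cite{SchaWeyg00,Scha07} spreads the mass of each observed point over its
contiguous Voronoi cell.

\begin{defn}
\label{d:DTFE}
For $x\in\varphi$, put $g_Q(y\mid x,\varphi):=1/|W_Q(x\mid\varphi)|$ if $y$ is
interior to a $Q$-cell with vertex $x$, and zero otherwise. Set
\[
F_Q(y\mid\varphi):=\sum_{x\in\varphi}g_Q(y\mid x,\varphi).
\]
The DTFE based on $\varphi$ is $\widehat\lambda(y):=F(y\mid\varphi)$.
\end{defn}

This is the piecewise constant version studied by Van Lieshout \cite{Lies09}. The
piecewise linear version is obtained on multiplying $g_Q$ by $d+1$ times the
barycentric coordinate of $y$ that belongs to $x$. All results and proofs below
apply to both. In either version, $g_Q(\cdot\mid x,\varphi)$ integrates to one when
$0<|W_Q(x\mid\varphi)|<\infty$, so that mass is preserved. Moreover, for invertible
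linear $A$ and $c>0$,
\begin{equation}
\label{e:cov}
F_Q(x+Az\mid x+A\varphi)=|\det A|^{-1}\,F_{c\,Q\circ A}(z\mid\varphi).
\end{equation}

A principal claim made for the DTFE is that it reproduces walls and filaments
without diluting them \cite{SchaWeyg00}. The evidence is numerical and not
unanimous, for Maciejewski et al.\ \cite{Maci09} find the estimator sensitive to
anisotropy and to the scaling of the axes. Van Lieshout \cite{Lies09} derived
integral formulae for its first two moments and showed that, for a stationary
Poisson process, it is unbiased with variance $c_d\lambda^2$. In that setting a
kernel holding a few points is already more efficient. For the related Voronoi
estimator \cite{Ord78} there are bias bounds for slowly varying intensities
\cite{BarrScho10,Mora19} and limit laws for samples from a fixed density
\cite{Devr17,GibbChen18}. In these asymptotic results the pattern is homogeneous at
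the scale of a cell, so they cannot decide the claim. Our aim is to do so, in the
following model.

\begin{defn}
\label{d:structure}
Let $f$ be a probability density on $\R^d$ and $\Xi$ a Poisson process with
intensity function $nf$, $n>1$. Let $\Sigma=\diag(\sigma_1,\dots,\sigma_d)$ with
$\sigma_1\geq\dots\geq\sigma_d>0$, and let $G$ be a $C^1$ diffeomorphism of $\R^d$
such that
\begin{equation}
\label{e:G}
\|\nabla G\|\leq L,\qquad \|(\nabla G)^{-1}\|\leq L,\qquad
\|\nabla G(x)-\nabla G(y)\|\leq\kappa\,\|x-y\| .
\end{equation}
We call $\Phi:=G(\Sigma\,\Xi)$ a {\em structure\/} and denote its intensity function
by $\lambda$. Its {\em spacing\/} $\ell$ and {\em thickness\/} $\eps$ are defined by
\[
\prod_{i=1}^d\max(1,\sigma_i/\ell)=n,\qquad \eps:=\min(\ell,\sigma_d).
\]
We observe $\Phi\cup\Psi$, assumed to be in general position, where the {\em
background\/} $\Psi$ is any point process independent of $\Phi$.
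\end{defn}

We let $n\to\infty$. The constant $L>1$ is fixed, and so is $f$ unless stated
otherwise, but $\Sigma$, $G$, $\kappa$ and $\Psi$ may vary freely with $n$. The
spacing is the order of magnitude of nearest neighbour distances, and $\kappa$
bounds the curvature. In the {\em standard example\/} of dimension $k<d$,
\[
\sigma_1=\dots=\sigma_k=1,\qquad
\sigma_{k+1}=\dots=\sigma_d=\eps\leq n^{-1/k},\qquad \ell=n^{-1/k}.
\]
In $\R^3$ this is a filament for $k=1$ and a wall for $k=2$.

The DTFE has a non-vanishing relative error even when $\lambda$ is constant, so the
first thing to ask is whether it has the right order of magnitude.

\begin{defn}
\label{d:resolve}
Let $X$ be independent of the data with density $\lambda/n$; thus $X=G(\Sigma Z)$,
where $Z$ has density $f$. For an estimator $\widetilde\lambda$, put
$R:=\widetilde\lambda(X)/\lambda(X)$. The estimator {\em resolves\/} $\Phi$ if
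\[
\lim_{T\to\infty}\liminf_{n\to\infty}\PP(1/T\leq R\leq T)=1,
\]
and {\em misses\/} $\Phi$ if $R\to0$ in probability.
\end{defn}

Since $\EE\min(R,1)=n^{-1}\EE\int\min(\widetilde\lambda,\lambda)$, an estimator that
misses has asymptotically no overlap with the true intensity. We shall often use
that, for any non-negative random function $\gamma$ independent of $X$,
\begin{equation}
\label{e:mass}
\EE\left[\frac{\gamma(X)}{\lambda(X)}\right]\leq\frac1n\,\EE\int\gamma(y)\,dy .
\end{equation}

We shall find that the DTFE resolves down to $\eps\approx\kappa\ell^2$, that classic
estimators stop at $\eps\approx\ell$, and that $\kappa\ell^2$ is optimal. The scale
$\ell^2$ is known from manifold estimation, where, up to logarithms, it is the
minimax Hausdorff error \cite{Geno12} and is attained by simplicial constructions
\cite{AamaLevr18,Divo21}. Those results concern the location of a set. For a density
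in a tube of width $\eps$ around an unknown $k$-manifold, the closest work we know is
by Berenfeld, Rosa and Rousseau \cite{Bere22}. They obtain rates under smoothness
assumptions, but their bound is at least $(n\eps^k)^{-1/2}$ and so tends to zero only
if $\eps\gg n^{-1/k}$.

\section{Resolution of the Delaunay tessellation field estimator}
\label{S:main}

Our conditions on the curvature and the background are
\begin{align}
\theta:=\kappa\,\ell^2/\eps&\to0, \tag{C}\\
\eps\,\dist(X,\Psi)/\ell^2&\to\infty\quad\mbox{in probability.} \tag{B}
\end{align}
Condition (B) is void if $\Psi=\emptyset$. It holds if $\Psi$ has an intensity
function bounded by $\alpha^{-d}$ with $\alpha\gg\ell^2/\eps$. The main result is as
follows.

\begin{thm}
\label{t:main}
Let $f$ have a finite moment of order $(d-1)/2$. Under {\rm(C)} and {\rm(B)}, the
DTFE resolves $\Phi$. The same is true if $f=f_n$ varies in a relatively compact
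subset of $L^1(\R^d,(1+\|z\|)^{(d-1)/2}dz)$.
\end{thm}

No smoothness or boundedness of $f$ is assumed. If $G$ is affine and there is no
background, nothing at all is assumed about $\Sigma$. Thus the DTFE has the right
order of magnitude uniformly over all choices of units on the axes, although it is
built from Euclidean balls. The reason is that the Delaunay tessellation, seen in
suitable coordinates, has a proper limit even when the metric degenerates.

\subsection{Local coordinates and limit law}

Define
\[
H:=\diag(\min(1,\ell/\sigma_i)),\qquad
\Delta:=\Sigma H/\ell=\diag(\min(1,\sigma_i/\ell)),
\]
so that $\det H=1/n$. For $\zeta\in\R^d$, put
\[
x_\zeta:=G(\Sigma\zeta),\qquad J:=\nabla G(\Sigma\zeta),\qquad A:=\ell J\Delta,\qquad
Q_n(z):=\|J\Delta z\|^2 .
\]
Then $\lambda(x_\zeta)=f_n(\zeta)/|\det A|$, $\|A\|\leq L\ell$ and
$\|A^{-1}\|\leq L/\eps$. The process $\eta_n:=H^{-1}(\Xi-\zeta)$ is Poisson with
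intensity function $f_n(\zeta+Hz)$. In the coordinates given by $A$, the data become
\[
\varphi_n:=A^{-1}\big((\Phi\cup\Psi)-x_\zeta\big)
=\Theta_n\eta_n\cup A^{-1}(\Psi-x_\zeta),
\]
where $\Theta_nz:=A^{-1}\{G(\Sigma\zeta+\ell\Delta z)-x_\zeta\}$. By (\ref{e:cov}),
\begin{equation}
\label{e:ratio}
|\det A|\,\widehat\lambda(x_\zeta)=F_{Q_n}(0\mid\varphi_n),
\end{equation}
so $R=F_{Q_n}(0\mid\varphi_n)/f_n(\zeta)$ when $Z=\zeta$. Taylor's formula and the
Lipschitz property of $G^{-1}$ give, for all $z$,
\begin{equation}
\label{e:Theta}
\|\Theta_nz-z\|\leq L\theta\,\|\Delta z\|^2,\qquad
Q_n(\Theta_nz)\geq L^{-2}\|\Delta z\|^2 .
\end{equation}

Call a sequence of structures {\em regular\/} if $H\to H_\infty$ and
$\Delta\to\Delta_\infty$. Every sequence has a regular subsequence. Let $k$ be the
number of zeroes on the diagonal of $H_\infty$. They come first, and $k\geq1$ as
$\det H\to0$. Write $z=(z',z'')\in\R^k\times\R^{d-k}$. For large $n$ the first $k$
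entries of $\Delta$ equal one, so $\|\Delta z\|\geq\|z'\|$. Let $\eta^\zeta$ be a
Poisson process with intensity function $f(\zeta+H_\infty z)$, which does not depend
on $z'$, and set
\[
\|\phi\|_*:=\int(1+\|z''\|)^{k/2}\,|\phi(z)|\,dz .
\]
For $k=d$ this is the $L^1$ norm.

\begin{thm}
\label{t:limit}
Consider a regular sequence with $\|f\|_*<\infty$ and $\|f_n-f\|_*\to0$ that
satisfies {\rm(C)} and {\rm(B)}. Then the DTFE resolves $\Phi$. If moreover
$J\to J_\infty(\zeta)$ for almost all $\zeta$, then $R$ converges in distribution to
\[
F_Q(0\mid\eta^Z)/f(Z)\in(0,\infty),\qquad Q(z):=\|J_\infty(Z)\Delta_\infty z\|^2,
\]
where $Z$ has density $f$.
\end{thm}

Theorem~\ref{t:main} follows, since under its hypotheses every subsequence has a
further one to which Theorem~\ref{t:limit} applies. The moment condition resembles
the one for the existence of Poisson--Laguerre tessellations \cite{LautZuye08}, with
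$z''$ in the role of a weight.

We prepare the proof by two lemmata. The first is deterministic and says that only
points in the sets $B_T(Q):=\{z:Q(z)\leq T(1+\|z\|)\}$ matter.

\begin{res}
\label{l:stable}
Let $\varphi$ be in general position for $Q$, with $\varphi\cap B_T(Q)$ finite for
all $T$. Suppose that the origin and all points of $\varphi$ are interior to
$\conv\varphi$, and that no hyperplane through $d$ points of $\varphi$ contains the
origin. Let $Q_n\to Q$, let maps $\Theta_n$ tend pointwise to the identity, and let
$\varphi_n$ be patterns such that
\begin{enumerate}
\item[\rm(i)] for each $z\in\varphi$, eventually $\Theta_nz\in\varphi_n$;
\item[\rm(ii)] for each $T$ there is a finite $\chi\subset\varphi$ such that
eventually $\varphi_n\cap B_T(Q_n)\subset\Theta_n\chi$.
\end{enumerate}
Then the origin is interior to a $Q$-cell $D$ of $\varphi$ and, eventually, to a
$Q_n$-cell $D_n$ of $\varphi_n$ whose vertices tend to those of $D$. Furthermore,
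$F_{Q_n}(0\mid\varphi_n)\to F_Q(0\mid\varphi)\in(0,\infty)$.
\end{res}

\begin{proof}
Let $y$ be interior to $\conv\varphi$ and let $y_n\to y$. Choose $r>0$ and a finite
$\psi\subset\varphi$ with $b(y,2r)\subset\conv\psi$. Consider any pattern that
includes $\psi$, a $Q$-cell of it that contains $y$, and the affine function $a$ of
that cell. Then $a(y)\geq0$ because $Q\geq0$, whereas $a\leq\max_\psi Q$ on
$b(y,r)$. These inequalities bound the coefficients of $a$, so
$a\leq T(1+\|\cdot\|)$ for some $T$ that does not depend on the pattern or the cell.
For large $n$ we have $b(y_n,r)\subset\conv\Theta_n\psi$. Hence, after enlarging
$T$, the same bound holds with $Q_n$, $y_n$, $\Theta_n\psi$ in place of $Q$, $y$,
$\psi$.

Take $\chi$ as in (ii), enlarged so as to include $\psi$ and $\varphi\cap B_T(Q)$.
A cell of $\varphi$ that contains $y$ has its vertices in $B_T(Q)$ and is therefore
a cell of $\chi$. Conversely, a cell of $\chi$ that contains $y$ is a cell of
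$\varphi$, since $a<Q$ outside $B_T(Q)$. In the same way, by (i) and (ii),
$\varphi_n$ and $\Theta_n\chi$ eventually have the same $Q_n$-cells containing
$y_n$. As $\chi$ is finite and in general position, its cells are determined by
finitely many strict inequalities. So, for large $n$, the $Q_n$-cells of
$\Theta_n\chi$ arise from the $Q$-cells of $\chi$ by applying $\Theta_n$ to the
vertices.

The choice $y=y_n=0$ gives the statement on $D$ and $D_n$. The choice
$y=z\in\varphi$, $y_n=\Theta_nz$ shows that the cells at $z$ are those of a finite
subpattern, and that
$|W_{Q_n}(\Theta_nz\mid\varphi_n)|\to|W_Q(z\mid\varphi)|<\infty$. Apply this to the
vertices of $D$, for which the limit is at least $|D|>0$.
\end{proof}

The second lemma controls the intensity on the regions
$\Pi_T:=\{z:\|z'\|^2\leq T(1+\|z''\|)\}$, which are unbounded for $k<d$.

\begin{res}
\label{l:parabola}
Under the assumptions of Theorem~\ref{t:limit}, for all $M,T>0$, the function
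$f(\zeta+H_\infty z)$ is integrable over $b(0,M)\times\Pi_T$, and
\begin{equation}
\label{e:parabola}
\int_{b(0,M)}\int_{\Pi_T}|f_n(\zeta+Hz)-f(\zeta+H_\infty z)|\,dz\,d\zeta\to0 .
\end{equation}
\end{res}

\begin{proof}
Let $K$ stand for $H_\infty$, or for $H$ with $n$ large. Its lower diagonal block
$K''$ has entries at least $c>0$. We claim that
\begin{equation}
\label{e:bound}
\int_{b(0,M)}\int_{\Pi_T}|\phi(\zeta+Kz)|\,dz\,d\zeta\leq C\,\|\phi\|_*
\end{equation}
with $C$ independent of $\phi$ and $n$. Put $\bar\phi(w)=\int|\phi(u,w)|\,du$.
Integration over $\zeta'\in\R^k$ and then over $z'$ bounds the left-hand side by a
constant times
\[
\int_{\|\zeta''\|\leq M}\int(1+\|z''\|)^{k/2}\,
\bar\phi(\zeta''+K''z'')\,dz''\,d\zeta'' .
\]
Substitute $w=\zeta''+K''z''$ and use $\|z''\|\leq(M+\|w\|)/c$ to obtain
(\ref{e:bound}).

This proves integrability. It also shows that in (\ref{e:parabola}) both $f_n$ and
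$f$ may be replaced by one continuous function of compact support, as such functions
are dense for $\|\cdot\|_*$. The integrand then tends to zero uniformly, and vanishes
unless $z''$, and hence $z'$, lies in a fixed bounded set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
It suffices to prove the assertions along some subsequence of an arbitrary one. We
may therefore assume that $f_n\to f$ almost everywhere and that, for all integers
$M$ and $T$, the integrals (\ref{e:parabola}) and
$\int\PP(\dist(x_\zeta,\Psi)\leq T\ell^2/\eps)f(\zeta)\,d\zeta$ are summable along
the sequence. Realise $\eta_n$ and $\eta^\zeta$ by projecting those points of one unit
rate Poisson process on $\R^d\times[0,\infty)$ that lie below the graphs of their
intensity functions. By the Borel--Cantelli lemma, almost surely, for every $T$ and
all large $n$,
\begin{equation}
\label{e:couple}
\eta_n\cap\Pi_T=\eta^\zeta\cap\Pi_T\mbox{ is finite},\qquad
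\dist(x_\zeta,\Psi)>T\ell^2/\eps .
\end{equation}
The first statement holds for almost all $\zeta$, the second for almost all $\zeta$
with $f(\zeta)>0$. Fix such a $\zeta$ and suppose for now that $J\to J_\infty$, so
that $Q_n\to Q=\|J_\infty\Delta_\infty\cdot\|^2$. We verify the hypotheses of
Lemma~\ref{l:stable} for $\varphi=\eta^\zeta$.

{\em Distant points.} By (\ref{e:Theta}) and (C), $\Theta_n$ tends to the identity.
Since the $\Pi_T$ exhaust $\R^d$, (\ref{e:couple}) implies (i). If
$\Theta_nz\in B_T(Q_n)$, then (\ref{e:Theta}) yields
\[
L^{-2}\|\Delta z\|^2\leq T\left(1+\|z\|+L\theta\|\Delta z\|^2\right).
\]
Once $2L^3T\theta\leq1$, it follows that $\|z'\|^2\leq S(1+\|z'\|+\|z''\|)$ with
$S=2L^2T$, whence $z\in\Pi_{T'}$ for $T'=2S+S^2$. Likewise $B_T(Q)\subset\Pi_{T'}$,
because $Q(z)\geq L^{-2}\|z'\|^2$. A background point at distance $r$ from $x_\zeta$
is mapped into $B_T(Q_n)$ only if $r^2/\ell^2\leq T(1+Lr/\eps)$. As $\eps\leq\ell$,
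this forces $r\leq\max\{1,T(1+L)\}\,\ell^2/\eps$, which (\ref{e:couple}) eventually
excludes. Thus (ii) holds with $\chi=\eta^\zeta\cap\Pi_{T'}$, and
$\eta^\zeta\cap B_T(Q)$ is finite.

{\em General position.} Each degeneracy excluded in Lemma~\ref{l:stable} is the
vanishing of a polynomial in at most $d+2$ points. The polynomial is not identically
zero, since $Q$ is not affine. Hence almost surely no degeneracy occurs.

{\em The convex hull.} Let $\Gamma$ be the closed convex hull of the support of the
intensity measure of $\eta^\zeta$. If a ball $B$ has positive measure, the half
cylinders $B+[0,\infty)e_1$ and $B-[0,\infty)e_1$ have infinite measure, because
$k\geq1$. Each then contains a point of $\eta^\zeta$, and the segment between these
two points meets $B$. Letting $B$ run through the rational balls, we see that almost
surely $\conv\eta^\zeta$ has closure $\Gamma$, and so has the same interior as
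$\Gamma$. The boundary of a convex set is null, so all points of $\eta^\zeta$ lie in
this interior. Let $\Omega$ be the set of $\zeta$ for which the origin does too. For
$k<d$, this means that $\zeta''$ is interior to the convex hull of the support of
$f(\zeta',w)\,dw$; for $k=d$, that $f(\zeta)>0$. By Fubini's theorem,
$\int_\Omega f=1$.

Lemma~\ref{l:stable} now shows that, for $\zeta\in\Omega$ satisfying
(\ref{e:couple}), almost surely
\begin{equation}
\label{e:as}
F_{Q_n}(0\mid\varphi_n)\to F_Q(0\mid\eta^\zeta)\in(0,\infty).
\end{equation}
Integration over $\zeta$ gives the limit law, by (\ref{e:ratio}) and because
$f_n\to f$ in $L^1$.

If $J$ is not assumed to converge, it still lies in a compact set of invertible
matrices. For fixed $\zeta$, every subsequence thus has a further one along which
(\ref{e:as}) holds. Consequently
$\lim_T\liminf_n\PP(1/T\leq R\leq T\mid Z=\zeta)=1$, and Fatou's lemma shows that
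the DTFE resolves $\Phi$.
\end{proof}

The last argument applies equally to the cell $D_n$ of Lemma~\ref{l:stable}. For
later use, we record that under the assumptions of Theorem~\ref{t:main}, with
$\zeta=Z$,
\begin{equation}
\label{e:cell}
\lim_{M\to\infty}\liminf_{n\to\infty}
\PP\big(b(0,1/M)\subset D_n\subset b(0,M)\big)=1 .
\end{equation}

\subsection{Log-concave intensities and manifolds}

\begin{cor}
\label{c:logconcave}
For every $\delta>0$ there are $T$ and $n_0$, depending only on $d$ and $\delta$,
such that the DTFE satisfies $\PP(1/T\leq R\leq T)\geq1-\delta$ for every Poisson
process with a log-concave intensity function of finite total mass $n\geq n_0$.
\end{cor}

\begin{proof}
Such a process is a structure in which $G$ is a rigid motion and $f$ is log-concave
with mean zero and identity covariance matrix. These densities are tight and
uniformly bounded \cite[Theorem~5.14]{LovaVemp07}. If log-concave densities $f_n$
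converge weakly to a density $f$, then $\int e^{c\|z\|}|f_n-f|\to0$ for some $c>0$
\cite[Proposition~2]{CuleSamw10}. So the family is relatively compact in the sense of
Theorem~\ref{t:main}, and a sequence of counterexamples with $T,n\to\infty$ would
contradict that theorem.
\end{proof}

Since the background is arbitrary, it may consist of other structures. This allows
us to assemble shapes that a single map $G$ cannot describe.

\begin{cor}
\label{c:manifold}
Let ${\cal S}\subset\R^d$ be a compact $C^3$ submanifold of dimension $1\leq k<d$.
Let $(Y,N)$ have a density on its normal bundle, with $N$ bounded. Consider a Poisson
process with on average $n$ points, each distributed as $Y+\sigma N$. If
$n^{-2/k}\ll\sigma\ll1$, the DTFE resolves it.
\end{cor}

\begin{proof}
A chart $\phi$ and a normal frame $\nu_i$ define a local $C^2$ diffeomorphism
$z\mapsto\phi(z')+\sum_iz''_i\nu_i(z')$. Blending it with its affine approximation by
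a cut-off function, we obtain a map $G$ that satisfies (\ref{e:G}) and agrees with it
on a small ball. Split ${\cal S}$ into finitely many pieces with null boundaries,
each lying well inside the image of such a ball. The points whose foot $Y$ is in a
given piece of positive probability form a structure with
$\Sigma=\diag(1,\dots,1,\sigma,\dots,\sigma)$, fixed $\kappa$, and
$\ell^2/\eps\to0$. The other points form an independent background. The distance from
$X$ to the support of its intensity is bounded away from zero in probability, so (B)
holds. Apply Theorem~\ref{t:main} to each piece.
\end{proof}

\section{Mean of the Delaunay tessellation field estimator}

Mass preservation turns the limit law into convergence of the mean. Write
$\bar f_n(\zeta):=|\det A|\,\EE\widehat\lambda(x_\zeta)$. This function is related to
$\EE\widehat\lambda$ exactly as $f$ is to $\lambda$. For a non-negative profile $m$
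on $\R^{d-k}$, let $\eta_m$ be a Poisson process on $\R^d$ with intensity function
$m(z'')$, and define
\[
{\cal M}_km(w):=\EE\,F_{Q_0}((0,w)\mid\eta_m),\qquad Q_0(z):=\|z'\|^2 .
\]

\begin{thm}
\label{t:mean}
Assume all hypotheses of Theorem~\ref{t:limit}, including the convergence of $J$, and
let $\Psi=\emptyset$. Then $\bar f_n$ converges in $L^1$ to the probability density
$\bar f(\zeta):=\EE F_Q(0\mid\eta^\zeta)$, which has the same $\zeta'$-marginal as
$f$. In particular, $\bar f=f$ if $k=d$. If $k<d$ and $\sigma_{k+1}\ll\ell$, then
\[
\bar f(\zeta',\cdot)={\cal M}_k[f(\zeta',\cdot)] ,
\]
and ${\cal M}_k[c\,m\circ S]=c\,({\cal M}_km)\circ S$ for all $c>0$ and all invertible
affine maps $S$.
\end{thm}

The case $k=d$ extends the asymptotic unbiasedness found in \cite{Lies09} to every
intensity of the form $nf$, in the $L^1$ sense. For a thin structure, the estimator is
asymptotically unbiased for the mass per unit length or area. Its mean cross-section
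is a universal transform of the true one, whose width is proportional to the true
width. By affine equivariance, an elliptically symmetric cross-section is rendered
with the same centre, orientation and axis ratios.

\medskip

\begin{proof}
We first identify the marginal. For $k<d$ we have $\sigma_{k+1}=O(\ell)$ and
$\kappa\ell\leq\theta\to0$, so by (\ref{e:G}) the limit $J_\infty$, and hence $Q$,
does not depend on $\zeta''$. Fix $\zeta'$. The processes $\eta^\zeta$ are, in law,
translates of $\eta:=\eta^{(\zeta',0)}$. Almost surely $Q(x-y)>0$ for distinct
$x,y\in\eta$. By Section~\ref{S:prelim} and the proof of Lemma~\ref{l:stable}, we get
$0<|W_Q(x\mid\eta)|<\infty$ for all $x\in\eta$, for almost all $\zeta'$.

We use the standard mass transport argument. For $i\in{\mathbb Z}^k$, let
$S_i=(i+[0,1)^k)\times\R^{d-k}$. Then
\[
t(i,j):=\EE\sum_{x\in\eta\cap S_i}\int_{S_j}g_Q(y\mid x,\eta)\,dy
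\]
depends only on $j-i$, so that
\[
\EE\int_{S_0}F_Q(y\mid\eta)\,dy=\sum_it(i,0)=\sum_jt(0,j)=\EE\,\#(\eta\cap S_0).
\]
In other words,
$\int\bar f(\zeta',H''_\infty w)\,dw=\int f(\zeta',H''_\infty w)\,dw$. Hence the
marginals agree and $\int\bar f=1$.

Along the subsequences used for Theorem~\ref{t:limit}, (\ref{e:as}) holds for almost
all $\zeta\in\Omega$, as there is no background. Outside $\Omega$ we have $\bar f=0$.
By Fatou's lemma, $\liminf\bar f_n\geq\bar f$ almost everywhere, so
$\int(\bar f-\bar f_n)^+\to0$. Mass preservation gives $\int\bar f_n\leq1$, and
$L^1$ convergence follows.

If $\sigma_{k+1}\ll\ell$, then $H_\infty''$ is the identity and $Q(z)=\|Bz'\|^2$ for
an invertible $B$. Dilations of $z'$ and invertible affine maps of $z''$ change $Q_0$
only by a constant factor, so (\ref{e:cov}) gives the homogeneity and equivariance of
${\cal M}_k$. A further application of (\ref{e:cov}), to $z\mapsto(Bz',z'')$, yields
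$\bar f(\zeta',\cdot)=|\det B|\,{\cal M}_k[f(\zeta',\cdot)/|\det B|]$, which equals
${\cal M}_k[f(\zeta',\cdot)]$.
\end{proof}

\section{Comparison to classic estimators}
\label{S:classic}

The Voronoi estimator at $y$ is the reciprocal of the volume of the Voronoi cell that
contains $y$. By a {\em kernel estimator with scalar bandwidth\/} we mean
\[
\widehat\lambda_K(y)=\sum_{x\in\Phi}h^{-d}K\left(\frac{y-x}{h}\right),\qquad
0\leq K(z)\leq C\|z\|^{-d},
\]
where $h>0$ may depend on $x$, on $y$, on the data and even on the true $\lambda$.
Fixed bandwidth, nearest neighbour and spherical smoothed particle estimators are all
of this form. Put $v:=\det\Sigma/n=\ell^d\det\Delta$, so that
\begin{equation}
\label{e:v}
L^{-d}v\leq|\det A|\leq L^dv,\qquad \lambda(X)\geq L^{-d}f(Z)/v .
\end{equation}
The following lemma reduces failure of a tessellation estimator to the size of a
typical cell.

\begin{res}
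\label{l:transfer}
If $|W(X\mid\Phi\cup\Psi\cup\{X\})|/v\to\infty$ in probability, then
$\sum_{x\in\Phi}g(X\mid x,\Phi\cup\Psi)/\lambda(X)\to0$ in probability. The same holds
for the Voronoi estimator, with the Voronoi cell in place of $W$.
\end{res}

\begin{proof}
Fix $T$. By the Mecke formula, the expected number of $x\in\Phi$ whose cell has volume
at most $Tv$ is $o(n)$. By (\ref{e:mass}), their contribution tends to zero in mean.
By (\ref{e:v}), the other points contribute at most $(d+1)L^d/(Tf(Z))$. Let
$T\to\infty$.
\end{proof}

\begin{thm}
\label{t:classic}
Let $\Psi=\emptyset$ and $\eps\ll\ell$. Then the Voronoi estimator and all kernel
estimators with scalar bandwidth miss $\Phi$. For the latter,
$R=O_\PP(\det\Delta)=O_\PP(\eps/\ell)$.
\end{thm}

The ranking obtained in \cite{Lies09} for stationary processes is therefore reversed
on the whole range $\kappa\ell^2\ll\eps\ll\ell$, and no bandwidth selection rule can
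restore it.

\medskip

\begin{proof}
Let $j$ be the number of $\sigma_i$ that exceed $\ell$. Then $1\leq j\leq d-1$, and we
may assume $j$ to be constant. In this proof, $z'$ denotes the first $j$ coordinates,
$H'$ the corresponding block of $H$, and $q$ the density of $Z'$. The other entries of
$H$ equal one. Hence, given $\zeta=Z$, the projection of $\eta_n$ on $\R^j$ has
intensity function $q(Z'+H'z')$, and for Borel sets $B\subset\R^j$,
\[
\EE\big[1\{q(Z')\leq M\}\,\#\{z\in\eta_n:z'\in B\}\big]
\leq M\int_B\int q(\zeta'+H'z')\,d\zeta'\,dz'=M|B| .
\]
It follows that $\min_{z\in\eta_n}\|z'\|$ is bounded away from zero in probability.
As $\|z'\|^{-d}$ is integrable at infinity in $\R^j$, it also follows that
$\sum_{z\in\eta_n}\|z'\|^{-d}=O_\PP(1)$. The point $x\in\Phi$ corresponding to $z$
satisfies $\|x-X\|\geq\ell\|z'\|/L$, whence
\begin{equation}
\label{e:nn}
\sum_{x\in\Phi}\|x-X\|^{-d}=O_\PP(\ell^{-d}),\qquad
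\ell/\dist(X,\Phi)=O_\PP(1).
\end{equation}
Whatever the bandwidth, $\widehat\lambda_K(X)\leq C\sum_x\|x-X\|^{-d}$, and
(\ref{e:v}) gives the bound on $R$. The Voronoi cell of $X$ in $\Phi\cup\{X\}$ contains
a ball of radius $\dist(X,\Phi)/2$. Since $v\ll\ell^d$, Lemma~\ref{l:transfer}
applies.
\end{proof}

\section{Limits of resolution}

\subsection{Limits for the DTFE}

Next we show that each hypothesis of Theorem~\ref{t:main} is needed. It is well known
that inverting a pattern about one of its points and taking the convex hull gives a
multiple of the polar body of that point's Voronoi cell, see e.g.\
\cite[Proposition~20]{Irlb25}. Our tool is that the contiguous Voronoi cell contains
such a body.

\begin{res}
\label{l:polar}
Suppose that the Delaunay cells of $\varphi$ cover $\conv\varphi$. Let $x\in\varphi$
and $s=\dist(x,\varphi\setminus\{x\})$. Then, for all
$y_1,\dots,y_d\in\varphi\setminus\{x\}$,
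\[
|W(x\mid\varphi)|\geq
\frac{s^{2d}\,|\det(y_1-x,\dots,y_d-x)|}{d!\,\prod_{i}\|y_i-x\|^2}.
\]
\end{res}

\begin{proof}
Take $x=0$. The right-hand side is the volume of the set of points $y=\sum t_iy_i$
with $t_i\geq0$ and $\sum t_i\|y_i\|^2<s^2$. For such a point $\sum t_i<1$, so it lies
in a Delaunay cell, with affine function $a$, say. As $a\leq\|\cdot\|^2$ on $\varphi$,
we have $a(y)\leq\sum t_i\|y_i\|^2<s^2$. But $a(y)$ is also a convex combination of
the squared norms of the vertices of the cell. One vertex therefore has norm less than
$s$ and must be the origin.
\end{proof}

\begin{thm}
\label{t:sharp}
Let $\eps\ll\ell$. The DTFE misses $\Phi$ in each of the following cases.
\begin{enumerate}
\item[\rm(a)] Condition {\rm(C)} holds, and $\Psi$ is a stationary Poisson process of
intensity $\alpha^{-d}$ with $\ell\ll\alpha\ll\ell^2/\eps$.
\item[\rm(b)] In the standard example of dimension $k$, {\rm(C)} holds,
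$\Psi=\emptyset$, and $f(z)=q(z')m(z'')$ with $\int\|w\|^{k/2}m(w)\,dw=\infty$.
\item[\rm(c)] In the standard example of dimension $d-1$, $\Psi=\emptyset$, $G$ is
fixed, the law of $G(Z',0)$ is not concentrated on a hyperplane, and $\eps\ll\ell^2$.
\end{enumerate}
\end{thm}

Combined with Theorem~\ref{t:limit}, case (b) shows that such a structure is resolved
if and only if its cross-section has a finite moment of order $k/2$. In particular,
the order $(d-1)/2$ in Theorem~\ref{t:main} cannot be lowered.

\medskip

\begin{proof}
We may assume the sequence to be regular, and take $\zeta=Z$. By continuity of
translation in $L^1$, (\ref{e:parabola}) holds with a ball in place of $\Pi_T$ without
any moment condition. So, under the coupling used earlier, $\eta_n$ and $\eta^Z$ agree
on any fixed ball with probability tending to one. Put $s=\dist(X,\Phi\cup\Psi)$ and
$W=W(X\mid\Phi\cup\Psi\cup\{X\})$. In all three cases $\ell/s=O_\PP(1)$, by
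(\ref{e:nn}) and, in case (a), because $\alpha\gg\ell$. We first show that
$|W|/v\to\infty$ in probability.

In local coordinates, Lemma~\ref{l:polar} states that for
$z_1,\dots,z_d\in\varphi_n$,
\begin{equation}
\label{e:polar}
\frac{|W|}{|\det A|}\geq
\frac{(s/\ell)^{2d}\,|\det(z_1,\dots,z_d)|}{d!\,\prod_iQ_n(z_i)} .
\end{equation}
The process $\eta^Z$ contains $d$ linearly independent points. Under (C), it follows
from (\ref{e:Theta}) that $\varphi_n$ contains points $z_1,\dots,z_d$ such that the
matrix $(z_1,\dots,z_d)$ and its inverse are $O_\PP(1)$. By Cramer's rule, any vector
$w$ can replace one of them so as to give a determinant of order at least $\|w\|$. In
cases (a) and (b) it is thus enough to find $w\in\varphi_n$ with
$\|w\|/Q_n(w)\to\infty$ in probability.

In case (a), let $X+r\omega$, $\|\omega\|=1$, be the nearest background point. The law
of $r/\alpha$ is fixed, and $\omega$ is uniform and independent of $Z$. For
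$w=rA^{-1}\omega$ we have $Q_n(w)=r^2/\ell^2$ and $w_d=r\,(J^{-1}\omega)_d/\eps$. The
last row of $J^{-1}$ has norm at least $1/L$, so $|(J^{-1}\omega)_d|$ is bounded away
from zero in probability. Hence $\|w\|/Q_n(w)$ is of order at least
$\ell^2/(\alpha\eps)\to\infty$.

In case (b), $\eta^Z$ has intensity function $q(Z')m(Z''+z'')$. For every $T$ it gives
infinite mass to $\{\|z''\|>T\|z'\|^2\}$, so this set almost surely contains a point
$z$ of $\eta^Z$. For $w=\Theta_nz$ we have $w\to z$ and
$\limsup Q_n(w)\leq L^2\|z'\|^2$. Hence $\liminf\|w\|/Q_n(w)\geq T/L^2$, with $T$
arbitrary.

In case (c), choose $d-1$ points $z_i\in\eta^Z$ with linearly independent $z_i'$. The
corresponding points of $\Phi$ are $y_i=X+\ell J(z_i',0)+o_\PP(\ell)$. The support of
$G(Z',0)$ contains $d+1$ affinely independent points. Take balls around them so small
that every hyperplane is at distance at least $c>0$ from one of the balls. With
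probability tending to one, each ball contains a point of $\Phi$. So there is
$y_d\in\Phi$ with $\|y_d-X\|=O_\PP(1)$ at distance at least $c$ from the hyperplane
through $X,y_1,\dots,y_{d-1}$. By Lemma~\ref{l:polar}, $|W|$ is of order at least
$\ell^{2d}\ell^{d-1}/\ell^{2(d-1)}=\ell^{d+1}\gg\ell^{d-1}\eps=v$.

By Lemma~\ref{l:transfer}, the points of $\Phi$ contribute $o_\PP(1)$ to $R$. It
remains to treat the points of $\Psi$ in case (a). For large $M$, with probability
close to one uniformly in $n$, we have $\|Z\|<M$ and every ball of radius at least
$M\alpha$ that contains $X$ has a point of $\Psi$ in its interior. Indeed, any such
ball includes one of a fixed number of balls of radius $M\alpha/2$. On this event,
only background points within distance $2M\alpha$ of $G(\Sigma\,b(0,M))$ contribute.
By (\ref{e:G}), their expected number is at most
\[
C\prod_i\max(1,\sigma_i/\alpha)\leq C\,n\max(\ell/\sigma_1,\ell/\alpha)=o(n).
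\]
By (\ref{e:mass}), their contribution is $o_\PP(1)$ as well.
\end{proof}

\subsection{Limits for arbitrary estimators}

The failure of the DTFE below $\kappa\ell^2$ is shared by every estimator that does
not create mass. Some restriction on mass is needed here, since the constant function
$1/v$ satisfies Definition~\ref{d:resolve}. The proof hides bumps between the data
points, a device familiar from lower bounds for manifold estimation \cite{Geno12}.

\begin{thm}
\label{t:lower}
Let $\Psi=\emptyset$, $\eps\ll\ell$ and $\kappa\ell^2/\eps\to\infty$. Let
$\widetilde\lambda\geq0$ be any estimator with $\int\widetilde\lambda\leq\#\Phi$, which
may use knowledge of $n$, $f$, $\Sigma$ and $\kappa$. Then there are maps $G=G_n$
satisfying (\ref{e:G}) for which $\widetilde\lambda$ misses $\Phi$.
\end{thm}

\begin{proof}
Define $j$ and $z'$ as in the proof of Theorem~\ref{t:classic}. Let $\rho\to0$ so
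slowly that $\tau:=c\min(\kappa\rho^2\ell^2,\rho\ell)\gg\eps$. Partition $\R^j$ into
the grid cubes of side $\rho\ell$, attach to them independent uniform variables $U_i$
on $[0,1]$, and let $i(x')$ be the index of the cube containing $x'$. Put
\[
G(x):=x+\tau\,U_{i(x')}\,\beta\!\left(\frac{x'}{\rho\ell}\right)e_d,\qquad
\beta(u):=\prod_{r=1}^j\sin^2(\pi u_r).
\]
This is a shear with Jacobian determinant one, so $\lambda(X)=f(Z)/v$. Both $\beta$
and its gradient vanish on the faces of the cubes. Therefore (\ref{e:G}) holds if
$c=c(d,L)$ is small.

Let $E$ be the event that $|Z_d|\leq M$, that $\beta(X'/(\rho\ell))\geq1/M$, and that
the cube of $X'$ contains no $x'$ with $x\in\Phi$. It depends only on $Z$ and $\Xi$.
In terms of $Z'$, the cubes become boxes of volume $\rho^j/n$ with sides at most
$\rho$. As $Z'$ has a density, its relative position in its box is asymptotically
uniform. The occupied boxes have expected total volume at most $\rho^j\to0$. Hence
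$\lim_M\liminf_n\PP(E)=1$.

On $E$, condition on $Z$, $\Xi$ and all $U_i$ other than $U_{i(X')}$. This determines
the data, whilst $X_d$ remains uniform on an interval of length at least $\tau/M$.
Consequently,
\begin{eqnarray*}
\EE[R\,1_E]&\leq&\frac{Mv}{\tau}\,\EE\int_{|\zeta_d|\leq M}\int_\R
\widetilde\lambda(\sigma_1\zeta_1,\dots,\sigma_{d-1}\zeta_{d-1},t)\,dt\,d\zeta\\
&\leq&\frac{2M^2vn}{\tau\,\sigma_1\cdots\sigma_{d-1}}=\frac{2M^2\eps}{\tau}\to0 .
\end{eqnarray*}
So $\EE\min(R,1)\to0$ on average over $G$. For each $n$, choose a realisation of $G$
for which this expectation does not exceed its average.
\end{proof}

\section{A consistent estimator}

By (\ref{e:cell}), the Delaunay cells have the local shape of the structure. They can
therefore serve as kernels, which removes the random factor in
Theorem~\ref{t:main}.

\begin{defn}
\label{d:consistent}
Let $p,t\in(0,1)$. Assign each observed point independently, with probability $p$, to
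a pilot pattern. If one of the remaining points $x$ is interior to a Delaunay cell $D$
of the pilot pattern, spread a unit mass uniformly over $x+t(D-x)$. Denote the sum of
these densities by $\widehat\lambda_{p,t}$.
\end{defn}

\begin{thm}
\label{t:consistent}
Let $f$ have a finite moment of order $(d-1)/2$. Suppose that $t\to0$, $p\ll t^d$,
$np\to\infty$, and that {\rm(C)} and {\rm(B)} hold with $\ell^2/p^2$ in place of
$\ell^2$. Then $\widehat\lambda_{p,t}(X)/\lambda(X)\to1$ in probability. If
$\Psi=\emptyset$, then also
\[
\frac1n\,\EE\int|\widehat\lambda_{p,t}(y)-\lambda(y)|\,dy\to0 .
\]
\end{thm}

For instance, $p=1/\log n$ and $t=p^{1/(2d)}$ use no knowledge of dimension,
orientation or thickness, and give consistency for isolated structures whenever
$\eps\gg\kappa\ell^2\log^2n$. Since $p$ may decay arbitrarily slowly, any given
sequence $\theta\to0$ can be accommodated. In view of Theorem~\ref{t:lower},
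$\kappa\ell^2$ is thus also the threshold for uniformly consistent estimation of thin
structures in $L^1$.

\medskip

\begin{proof}
The pilot points of $\Phi$ form a structure with $np$ in place of $n$. Its spacing
$\ell_p$ satisfies $\ell\leq\ell_p<\sigma_1$, and comparing the products that define
$\ell$ and $\ell_p$ gives $\ell_p\leq\ell/p$. Its thickness is at least $\eps$. So it
satisfies (C) and (B), even with the full background. In the remainder of the proof,
$H$, $\Delta$, $A$, $Q_n$, $\Theta_n$ and $\theta$ refer to the pilot structure at
$\zeta=Z$. By (\ref{e:cell}), we may work on the event that
$b(0,1/M)\subset D_n\subset b(0,M)$.

In local coordinates, a remaining point contributes at the origin exactly when it lies
in $S:=-t(1-t)^{-1}D_n$, which is interior to $D_n$ for small $t$. By (B), with
probability tending to one $S$ contains no background point. Given $Z$ and the pilot
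pattern, the number $N$ of remaining points of $\Phi$ in $S$ is Poisson with mean
\[
\mu=\frac{1-p}{p}\int_{\Theta_n^{-1}S}f(Z+Hz)\,dz,
\qquad\mbox{and}\qquad R=\frac{p\,N}{t^d\,|D_n|\,f(Z)} .
\]
If $w=\Theta_nz$, then (\ref{e:Theta}) gives $\|z-w\|\leq L^5\theta\|w\|^2$. So
eventually $\Theta_n^{-1}S\subset b(0,3Mt)$. On this ball the Jacobian determinant of
$\Theta_n$, which is $\det\nabla G(\Sigma Z+\ell_p\Delta z)/\det J$, tends to one
uniformly, since $\kappa\ell_p\leq\theta$. Hence $|\Theta_n^{-1}S|\sim t^d|D_n|$.
Moreover,
\[
\int t^{-d}\int_{b(0,3Mt)}|f(\zeta+Hz)-f(\zeta)|\,dz\,d\zeta
\leq C\sup_{\|y\|\leq3Mt}\|f(\cdot+y)-f\|_{L^1}\to0 .
\]
It follows that $\mu=(1+o_\PP(1))\,t^d|D_n|f(Z)/p$, which tends to infinity. Thus
$N/\mu\to1$ and $R\to1$ in probability. Without background,
$\EE\int\widehat\lambda_{p,t}\leq n$, so the normalised $L^1$ error is at most
$2\,\EE(1-R)^+\to0$.
\end{proof}

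\section{Discussion}

We have shown that the claim of Schaap and Van de Weygaert on walls and filaments
holds in a precise sense, and determined its range. The table lists the critical
thickness for a structure of $n$ points in $\R^3$ with unit size and bounded curvature.

\begin{center}
\begin{tabular}{lcc}
\hline
 & wall & filament\\
\hline
Voronoi and scalar bandwidth estimators miss below & $n^{-1/2}$ & $n^{-1}$\\
DTFE threshold, Poisson background of intensity $n$ & $n^{-2/3}$ & $n^{-5/3}$\\
DTFE threshold, no background & $n^{-1}$ & $n^{-2}$\\
Limit for all mass preserving estimators & $n^{-1}$ & $n^{-2}$\\
\hline
\end{tabular}
\end{center}

Lemma~\ref{l:polar} indicates why the two tessellations behave so differently. In a
thin structure the Voronoi cells are stretched in the transverse directions, so their
polar bodies, and with them the Delaunay cells, can be flat.

Some limitations should be noted. The results are asymptotic and the constants are not
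explicit, so they do not contradict the finite sample experiments in six dimensions
reported in \cite{Maci09}. Theorem~\ref{t:classic} does not cover kernels with locally
estimated bandwidth matrices \cite{VincBeng03}, although Theorem~\ref{t:lower} does.
We have not treated the critical cases in which $\eps$ is of the exact order
$\kappa\ell^2$ or $\ell^2/\alpha$, and the background threshold is shown to be sharp
for the DTFE only. Finally, we have no closed form for ${\cal M}_k$ or for the variance
of the limit law. It would be useful to know whether ${\cal M}_k$ is injective, in which
case the true cross-section of a filament would be determined by its mean DTFE profile.

\end{document}
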